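# Spurious state jumps in the immersed finite element discretization of Neumann interface control: sharp thresholds for the regularization parameter

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how fast the regularization parameter $\alpha$ may tend to zero when the elliptic Neumann interface control problem of Zhang, Ito and Li is discretized by conforming linear immersed finite elements on a uniform mesh of size $h$. The interface is smooth and its curvature has finitely many zeros. Without control constraints, the variational discretization gives the correct limit state for all data if and only if $\alpha/h^4\to\infty$. If $\alpha/h^4\to0$, it solves a different problem, in which the jump of the state is a second, free control. For equal diffusion coefficients we identify the limit problem at the critical scale $\alpha\sim h^4$. For equal coefficients and generic positions of the interface, the threshold for piecewise constant controls is exactly $h^6/|\log h|$. Finally, for arbitrary coefficients and with box constraints, an example with polynomial data gives the variationally discretized and the postprocessed control an error of at least $c\min\{1,h^2/\alpha\}$.

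**AMS:** 49M25, 49J45, 65N15, 65N30.

## 1 Introduction

A flux prescribed along the surface between two media is a natural control in heat conduction, evaporation and porous media flow. It is also the unknown in many source identification problems. When a target is to be tracked closely, the regularization parameter $\alpha$ is sent to zero together with the mesh size $h$. One then needs to know which pairs $(h,\alpha)$ are safe.

Immersed finite element (IFE) methods [2, 3] solve interface problems on meshes that ignore the interface. Zhang, Ito and Li [1] applied the conforming IFE space to Neumann interface control. For fixed $\alpha$ they obtained errors of order $h^{3/2}$, using postprocessing [5] or variational discretization [4], and they observed order $h^2$ in computations. A cut finite element method for interface control is analysed in [6].

Nearly second order upper bounds are known for Neumann boundary control [7] and for controls on curves in three dimensions [8]. The dependence of upper bounds on $\alpha$ is studied in [9, 10]. Lagrange multipliers on cut segments are known to lock [11], and trace mass matrices are sensitive to nodes close to the curve [12]. The closest precedents for our limits come from plate theory, since the adjoint state solves a fourth order problem with a penalized support on the interface. Bartels and Tscherner [13] use variational convergence to study Babuška's paradox, and note that a penalty parameter large compared with $h^4$ suffices on polygonal domains. Arrieta and Lamberti [14] find three limit regimes for oscillating boundaries. We know of no earlier necessary and sufficient coupling of $\alpha$ and $h$ for unfitted interface control.

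The obstruction studied here comes from the cut triangles, which have vertices on both sides of the interface. A large oscillating control can put loads of opposite sign on the two sides. This imitates a double layer, so the discrete state acquires a jump that no exact state has. We compute the price of this jump.

- For the variational discretization the price is of order $\alpha/h^4$, for any coefficients. For equal coefficients we find its exact limit (Theorem 4.1).
- For piecewise constant controls, equal coefficients and generic positions, the threshold is $h^6/|\log h|$. The logarithm is a harmonic sum over the nodes near the interface (Theorem 4.2).
- Under box constraints, the control estimates of [1] cannot be improved beyond order $h^2$, nor made uniform in $\alpha$ (Theorem 5.1).

Section 2 introduces the model and its limit problems, and Section 3 the discretization. The thresholds are proved in Section 4. Section 5 contains the example and Section 6 some conclusions.

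## 2 Model problem

### 2.1 Constraint equation

Let $\Omega=(-1,1)^2$. Let $\Gamma\subset\Omega$ be a $C^\infty$ simple closed curve with interior $\Omega^-$ and exterior $\Omega^+$. The unit normal $\mathbf n$ points into $\Omega^+$, and $[v]=v^--v^+$. The curvature $\kappa$, defined by $\mathbf x''=-\kappa\mathbf n$, is assumed to have finitely many zeros. The coefficient $\beta$ equals a constant $\beta^\pm>0$ in $\Omega^\pm$.

We write $(\cdot,\cdot),\|\cdot\|$ for $L^2(\Omega)$ and $\langle\cdot,\cdot\rangle,\|\cdot\|_\Gamma$ for $L^2(\Gamma)$. Given $f\in L^2(\Omega)$ and the flux jump $u\in L^2(\Gamma)$, the state $y\in H_0^1(\Omega)$ solves
$$a(y,v):=(\beta\nabla y,\nabla v)=(f,v)+\langle u,v\rangle\qquad\forall v\in H_0^1(\Omega).\tag{2.1}$$
Set
$$X=\{p\in H_0^1(\Omega):p^\pm\in H^2(\Omega^\pm),\ [\beta\partial_{\mathbf n}p]=0\},\qquad Ap=-\nabla\cdot(\beta\nabla p),\qquad \Lambda p=\beta\partial_{\mathbf n}p|_\Gamma .$$
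With the piecewise $H^2$ norm on $X$, the map $A:X\to L^2(\Omega)$ is an isomorphism [15]. Let
$$X_0=\{p\in X:p|_\Gamma=0\},\qquad X_{00}=\{p\in X_0:\Lambda p=0\}.$$
A function $p$ lies in $X_0$ exactly when $\beta p\in H^2(\Omega)\cap H_0^1(\Omega)$ vanishes on $\Gamma$. Hence $\Lambda$ induces an isomorphism $X_0/X_{00}\to H^{1/2}(\Gamma)$.

### 2.2 Cost functional

**Problem $(P)$.** Given $y_d\in L^2(\Omega)$ and $\alpha>0$, minimize $\frac12\|y-y_d\|^2+\frac\alpha2\|u\|_\Gamma^2$ subject to (2.1).

The solution is denoted by $(y^*,u^*)$. Bounds on $u$ are imposed only in Theorem 5.1(b).

The limit problems involve states with jumps. Let $\mathcal Y$ be the set of $y\in L^2(\Omega)$ with $y-A^{-1}f\perp AX_{00}$. These are the very weak solutions of the state equation off $\Gamma$. Their jump $[y]\in H^{-1/2}(\Gamma)$ is defined by Green's formula,
$$(y-A^{-1}f,Aq)=-\langle[y],\Lambda q\rangle\qquad\forall q\in X_0 .$$

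**Problem $(P^\mu)$.** Given a bounded, a.e. positive function $\mu$ on $\Gamma$, minimize
$$\frac12\|y-y_d\|^2+\frac12\int_\Gamma\frac{[y]^2}{\mu}\,ds\qquad\text{over }y\in\mathcal Y .$$

In $(P^0)$ the last term is replaced by the constraint $[y]=0$, and in $(P^\infty)$ it is omitted. The solutions are denoted by $y^\mu$, $y^0$, $y^\infty$.

### 2.3 Optimality system

Put $g=A^{-1}f-y_d$.

**Lemma 2.1.** *We have $y^*=y_d+Ap^*$ and $u^*=-p^*|_\Gamma/\alpha$, where $p^*$ minimizes $\|Ap-g\|^2+\alpha^{-1}\|p\|_\Gamma^2$ over $X$. Likewise $y^\mu=y_d+Ap^\mu$, where $p^\mu$ minimizes*
$$\|Ap-g\|^2+\int_\Gamma\mu(\Lambda p)^2\,ds$$
*over $X_0$. The functions $p^0$ and $p^\infty$ minimize $\|Ap-g\|$ over $X_0$ and $X_{00}$. Moreover $y^*\to y^0$ in $L^2(\Omega)$ as $\alpha\to0$, and $y^0=y^\infty$ if and only if $\Lambda p^0=0$.*

*Proof.* The Euler equation for $p^*$ says that $y_d+Ap^*$ is the state of the control $-p^*/\alpha$. This is the optimality system of $(P)$.

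The Euler equation for $p^\mu$ says that $y^\mu:=y_d+Ap^\mu$ lies in $\mathcal Y$ and has jump $\mu\Lambda p^\mu$. For every $y\in\mathcal Y$ of finite cost we then have
$$(y^\mu-y_d,y-y^\mu)=-\int_\Gamma\frac{[y^\mu][y-y^\mu]}{\mu}\,ds,$$
so $y^\mu$ is optimal. The cases $\mu=0,\infty$ are orthogonal projections.

Finally, $\|Ap^*-g\|^2+\alpha^{-1}\|p^*\|_\Gamma^2\le\|Ap^0-g\|^2$. Thus every weak limit of $p^*$ equals $p^0$ and $\|Ap^*-g\|\to\|Ap^0-g\|$, which gives strong convergence. ∎

## 3 Numerical approximation

### 3.1 The immersed finite element method

Divide $\Omega$ into squares of side $h$ and cut each along the direction $(1,1)$. We always take $h$ small and make an assumption of the usual kind.

**Assumption 1.** No node lies on $\Gamma$, and $\Gamma$ meets each edge at most once, transversally.

Let $T=V_1V_2V_3$ be cut at $D\in V_1V_2$ and $D'\in V_1V_3$. Given values at the vertices, let $\varphi_T$ be the continuous function with these values that is affine on each side of the chord $DD'$ and has continuous flux across it.

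The conforming space $H_h\subset H_0^1(\Omega)$ of [1, 2] is defined as follows. Its functions are affine on uncut triangles. At a cut point they take the mean of the two adjacent functions $\varphi_T$. On a cut triangle they are affine on $V_1DD'$ and on two triangles dividing $DV_2V_3D'$. The diagonal is chosen so that the one with side $DD'$ has an angle in $[\pi/4,3\pi/4]$. For instance, $V_2D'$ works if $|V_1D|\le|V_1D'|$. If $\beta^+=\beta^-$, then $H_h$ is the usual linear element space.

Let $I_h$ be nodal interpolation and $\Pi_h$ the $L^2$ projection onto $H_h$. Define $A_h:H_h\to H_h$ by $(A_hv_h,w_h)=a(v_h,w_h)$. The next lemma is essentially known [2, 3]. We prove the form that we need.

**Lemma 3.1.**

*(a) For $v_h\in H_h$, $h\|\nabla v_h\|_{L^\infty(T)}$ is at most $C$ times the oscillation of the nodal values on $T$ and its neighbours. Summing over the nodes,*
$$\|v_h\|^2\asymp h^2\sum_xv_h(x)^2,\qquad\|A_hv_h\|^2\le Ch^{-2}\sum_xv_h(x)^2 .$$

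*(b) For $v\in X$, $\|\nabla(v-I_hv)\|\le Ch\|Av\|$ and $\|A_hI_hv\|\le C\|Av\|$.*

*(c) If $v\in X$ and $v^\pm\in C^\infty(\overline{\Omega^\pm})$, then $\|v-I_hv\|_{L^\infty}\le C_vh^2$ and $\|A_hI_hv-\Pi_hAv\|\le C_vh^{1/2}$.*

*Proof.* (a) Let $d$ be the signed distance to the line $DD'$, with $d(V_1)>0$. Then
$$\varphi_T=l+(\rho-1)(\nabla l\cdot\nabla d)\max(d,0),$$
where $l$ is affine and $\rho$ is a ratio of the coefficients. Let $\lambda_i$ be the barycentric coordinates. The affine interpolant $L$ of $\varphi_T$ satisfies
$$\nabla L\cdot\nabla d=(1+(\rho-1)\vartheta)\,\nabla l\cdot\nabla d,\qquad\vartheta=d(V_1)\sum_{j=2,3}k_{1j}\big(d(V_1)-d(V_j)\big),$$
where $k_{ij}=-\nabla\lambda_i\cdot\nabla\lambda_j\ge0$. Since $1=\sum_{i<j}k_{ij}(d(V_i)-d(V_j))^2$, we have $0\le\vartheta\le1$. Hence $|\nabla\varphi_T|\le C|\nabla L|$.

On a cut edge shared with $T'$ we have $v_h-\varphi_T=\frac12(\varphi_{T'}-\varphi_T)$. This controls the gradient on the two subtriangles that have two sides on $\partial T$. The angle condition then controls it on the third. Thus
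$$\|\nabla(v_h-\varphi_T)\|_{L^\infty(T)}\le C\max_{T',\pm}|\nabla\varphi_{T'}^\pm-\nabla\varphi_T^\pm| .\tag{3.1}$$
This proves the first assertion. Every node belongs to an uncut triangle, which gives the norm equivalence. The inverse inequality and the bound for $A_h$ follow.

(b) Extend $v^\pm$ to $H^2(\Omega)$. For a cut triangle $T$, take a disc $B$ of radius $Ch$ around it. Put $\epsilon=\sum_\pm\|v^\pm\|_{H^2(B)}$, and let $l^\pm$ be the averaged affine Taylor polynomials on $B$. Then
$$\|v^\pm-l^\pm\|_{L^\infty(B)}+\|\nabla(v^\pm-l^\pm)\|_{L^2(B)}+h^{1/2}\|\nabla(v^\pm-l^\pm)\|_{L^2(\Gamma\cap B)}\le Ch\epsilon,$$
and $|\nabla l^\pm|\le C\epsilon/h$. The normal of the chord differs from $\mathbf n$ by $O(h)$. So $l^\pm$ satisfy the jump conditions on the chord up to $O(h\epsilon)$ in the value and $O(\epsilon)$ in the derivatives.

Correct $l^+$ by an affine function of this size and apply the stability of $\varphi_T$. This gives $|\nabla\varphi_T^\pm-\nabla l^\pm|\le C\epsilon$, and likewise for the cut neighbours. By (3.1), $|\nabla I_hv-\nabla l^\pm|\le C\epsilon$ on the corresponding side of the chord.

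The slivers between chords and arcs lie within $Ch^2$ of $\Gamma$. There $\nabla v^\pm$ has $L^2$ norm at most $Ch\|Av\|$. Summation gives the first bound, and the inverse inequality gives the second.

(c) With smooth extensions, $\epsilon\le C_vh$. This gives the uniform bound. It also shows that $|\nabla(v-I_hv)|$ is $O(h)$ off the slivers and $O(1)$ on them. For a nodal basis function $\phi_x$, therefore, $a(I_hv-v,\phi_x)=O(h^2)$ at the $O(1/h)$ nodes near $\Gamma$. At the other nodes it is $O(h^3)$, by consistency of the five-point stencil. Now use the norm equivalence in (a). ∎

### 3.2 Discretization of the optimal control problem

Let $D_k$ be the cut points in their order along $\Gamma$. Let $\Gamma_h$ be the polygon through them and $\ell_k=|D_kD_{k+1}|$. We consider the two schemes of [1].

**Problem $(\tilde P_h)$.** Solve $(P)$ with (2.1) posed in $H_h$ and with $u\in L^2(\Gamma)$.

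**Problem $(P_h)$.** Do the same with $u$ constant on each chord, and with the integrals over $\Gamma$ taken over $\Gamma_h$.

**Remark 1.** In [1] a correction $y_\sigma$, supported on the cut triangles, is added to the state. In the discrete optimality system [1, Theorem 3.4] it is built from the exact control and is not varied with the discrete one. Such a term only shifts the target. A shift tending to zero in $L^2$ does not affect the limits in Section 4, and the term vanishes in Section 5. We therefore omit it. Schemes in which the correction varies with the discrete control are not covered.

Define
$$b_h(v_h)=\|v_h\|_\Gamma^2\ \text{ for }(\tilde P_h),\qquad b_h(v_h)=\frac14\sum_k\ell_k\big(v_h(D_k)+v_h(D_{k+1})\big)^2\ \text{ for }(P_h).$$
Denote the discrete solution by $(y_h,u_h)$. As in Lemma 2.1, the discrete adjoint state $p_h$ minimizes
$$\|A_hv_h-g_h\|^2+\alpha^{-1}b_h(v_h)\quad\text{over }H_h,\qquad g_h=A_h^{-1}\Pi_hf-y_d,\tag{3.2}$$
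and $A_hp_h=\Pi_h(y_h-y_d)$. By Lemma 3.1, $\Pi_h\to I$ strongly and $g_h\to g$.

For $v_h\in H_h$ put $\hat v_h=A^{-1}A_hv_h\in X$. We write $v_h\rightharpoonup v$ if $A_hv_h\to Av$ weakly in $L^2(\Omega)$.

**Lemma 3.2.**

*(a) If $v_h\rightharpoonup v$, then $b_h(v_h)\to\|v\|_\Gamma^2$ and $\nabla\hat v_h^\pm\to\nabla v^\pm$ in $L^2(\Gamma)$.*

*(b) Let $B_j$ be discs of radius $Ch$, centred on $\Gamma$, with bounded overlap. Suppose $\nabla v_h$ equals a constant $G_j$ on a subset of $B_j\cap\Omega^+$ of area at least $ch^2$. Then*
$$\sum_j\|\nabla\hat v_h^+-G_j\|_{L^2(\Gamma\cap B_j)}^2\le Ch\|A_hv_h\|^2 .\tag{3.3}$$
*The same holds for $\Omega^-$. If $\beta^+=\beta^-$, the subset may lie anywhere in $B_j$.*

*Proof.* The function $v_h$ is the Ritz projection of $\hat v_h$, so $\|\nabla(v_h-\hat v_h)\|\le Ch\|A_hv_h\|$.

In (a), $\hat v_h$ converges weakly in $X$. Hence it converges uniformly and is bounded in $C^{1/2}$, and its gradient traces converge in $L^2(\Gamma)$. By an inverse inequality and Sobolev's inequality,
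$$\|v_h-I_h\hat v_h\|_{L^\infty}\le Ch^{-1/2}\|v_h-I_h\hat v_h\|_{L^4}\le Ch^{1/2}.$$
So $v_h\to v$ uniformly, and (a) follows.

For (b), let $K_j$ be the subset. Apply the trace and Poincaré inequality
$$\|z\|_{L^2(\Gamma\cap B_j)}^2\le Ch^{-1}\|z\|_{L^2(K_j)}^2+Ch\|\nabla z\|_{L^2(B_j)}^2$$
to $z=\nabla\hat v_h^+-G_j$, and sum over $j$. ∎

## 4 Convergence thresholds

In this section $(h,\alpha)$ runs through a sequence tending to $(0,0)$. We say that the states *converge correctly* if $\|y_h-y^*\|\to0$. By Lemma 2.1 this means $y_h\to y^0$.

Extend the mesh with $h=1$ to the plane. For a segment $J$ with arclength $s$, set
$$e(J)=\min_w\int_J\Big(\frac{s^2}2-w(s)\Big)^2ds,$$
where $w$ is continuous and affine between the crossings of $J$ with mesh lines. For segments perpendicular to $\mathbf n$, define
$$\omega(\mathbf n)=\lim_{|J|\to\infty}\frac1{|J|}\int_{[0,1]^2}e(J+t)\,dt .$$
Lemma 4.7 shows that this limit exists and lies between two positive constants.

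We call the position of $\Gamma$ *$K$-generic* if
$$\#\{\text{nodes }x:\operatorname{dist}(x,\Gamma)\le\delta\}\le K\delta/h^2\qquad\text{for all }\delta>0 .\tag{4.1}$$
A hypothesis of a similar kind is used in [12]. By Lemma 4.3, most positions are generic.

**Theorem 4.1.** *Consider $(\tilde P_h)$, and let $\alpha/h^4\to\tau\in[0,\infty]$. The following hold for all $f,y_d\in L^2(\Omega)$, with convergence in $L^2(\Omega)$.*

*(i) If $\tau=\infty$, then $y_h\to y^0$. This also holds for $(P_h)$.*

*(ii) If $\tau=0$, then $y_h\to y^\infty$.*

*(iii) If $\tau<\infty$, the states can converge correctly only when $\Lambda p^0=0$.*

*(iv) If $0<\tau<\infty$ and $\beta^+=\beta^-=1$, then $y_h$ converges to the minimizer over $\mathcal Y$ of*
$$\frac12\|y-y_d\|^2+\frac\tau2\int_\Gamma\frac{[y]^2}{\omega(\mathbf n)\kappa^2}\,ds .$$

**Theorem 4.2.** *Consider $(P_h)$ with $\beta^+=\beta^-=1$, and suppose that (4.1) holds with a fixed $K$. The states converge correctly for all $f,y_d\in L^2(\Omega)$ if and only if*
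$$\frac{\alpha\,|\log h|}{h^6}\to\infty .$$
*If this quotient is bounded and $f=0$, the targets with correct convergence form a closed subspace of infinite codimension in $L^2(\Omega)$. In particular, convergence fails for some polynomial target.*

Every $p\in X_0$ equals $p^0$ for the data $f=0$, $y_d=-Ap$. So (i) and (iii) show that $\alpha/h^4\to\infty$ is necessary and sufficient for $(\tilde P_h)$ to converge correctly for all data.

### 4.1 Preliminary lemmas

**Lemma 4.3.** *For all large $K$, the translations $t\in[0,h]^2$ for which $\Gamma+t$ violates (4.1) or Assumption 1 have relative measure at most $C(K^{-1}+h)$.*

*Proof.* For $\delta\ge ch$, (4.1) follows from an area count. For smaller $\delta$, cover $\Gamma$ by finitely many graphs of bounded slope over a coordinate axis. Take a graph over the first axis and fix $t_1$. Its heights on the vertical mesh lines, divided by $h$ and taken modulo 1, are $O(1/h)$ points on a circle. Changing $t_2$ rotates them.

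Give each point the mass $h$. The supremum over $\delta$ of $h^2/\delta$ times the count in (4.1) is then at most a constant times the Hardy–Littlewood maximal function of this measure, evaluated at $-t_2/h$. The weak $(1,1)$ inequality gives the bound $C/K$.

Apart from a null set, Assumption 1 fails only if a mesh line passes within $Ch^2$ of one of the finitely many points where the tangent is parallel to it. This has relative measure $O(h)$. ∎

**Lemma 4.4.** *Let $Q$ be a continuous nonnegative quadratic form on a closed subspace $Y\subset X$, with $Q=\infty$ off $Y$. Let $p^Q$ minimize $\|Ap-g\|^2+Q(p)$. Suppose that:*

*(a) $v_h\rightharpoonup v$ along a subsequence implies $\liminf b_h(v_h)/\alpha\ge Q(v)$;*

*(b) for each $v$ in a dense subset of $Y$ and each $\epsilon>0$, there are $v_h\in H_h$ with*
$$\limsup\|A_hv_h-Av\|\le\epsilon,\qquad\limsup b_h(v_h)/\alpha\le Q(v)+\epsilon .$$

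*Then $y_h\to y_d+Ap^Q$. Independently of (a) and (b), correct convergence implies $p_h\rightharpoonup p^0$ and $b_h(p_h)=o(\alpha)$.*

*Proof.* By (b), the upper limit of the minima in (3.2) is at most $\|Ap^Q-g\|^2+Q(p^Q)$. By (a) and weak lower semicontinuity, every weak limit point of $p_h$ is $p^Q$, and $\|A_hp_h-g_h\|\to\|Ap^Q-g\|$. Hence $A_hp_h\to Ap^Q$ strongly.

If $y_h\to y^0$, then $A_hp_h\to Ap^0$. The Euler equation of (3.2) gives
$$b_h(p_h)/\alpha=(g_h-A_hp_h,A_hp_h)\to(g-Ap^0,Ap^0)=0 .\qquad∎$$

**Regular arcs.** Call a point of $\Gamma$ *regular* if $\kappa\ne0$ there and the numbers $|e\cdot\mathbf n|$, for $e=(1,0),(0,1),(1,1)$, are distinct. Only finitely many points are not regular.

On a closed arc $\gamma$ of regular points, choose signs and labels of these vectors so that $0<e_1\cdot\mathbf n<e_2\cdot\mathbf n<e_3\cdot\mathbf n$. Then $e_3=e_1+e_2$. In the coordinates $\mathbf x=(-1,-1)+\xi e_1+\eta e_2$, the mesh lines are $\xi,\eta,\xi-\eta\in h\mathbb Z$. The arc is a graph
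$$\eta=F(\xi),\quad\xi\in I,\qquad-1<F'<0,\qquad F''\ne0,$$
with $\Omega^+$ above it. The same description holds on a slightly longer arc. Constants may depend on $\gamma$.

Put $\psi=\eta-F(\xi)$, $\xi_i=ih$ and $F(\xi_i)=(j_i+\theta_i)h$, with $j_i\in\mathbb Z$ and $0<\theta_i<1$. The nodes just below and just above $\gamma$ on the line $\xi=\xi_i$ are
$$L_i=(ih,j_ih),\qquad U_i=(ih,(j_i+1)h).$$
Van der Corput's second derivative test bounds $\sum_i\exp(2\pi\sqrt{-1}\,q\theta_i)$, over any range of consecutive indices, by $C(q/h)^{1/2}$ for $1\le q\le h^{-1/3}$. The Erdős–Turán inequality (see [16] for both) then gives
$$\#\{i:\xi_i\in I',\ \theta_i\in I''\}=|I'|\,|I''|/h+O(h^{-2/3}),\tag{4.2}$$
uniformly for intervals $I'\subset I$ and $I''\subset[0,1]$.

For $\phi$ supported in $I$, define
$$\mathcal E\phi=\psi\,\chi(\psi)\int\phi(\xi+s\psi)\varrho(s)\,ds .$$
Here $\varrho$ is a mollifier and $\chi$ is a fixed cutoff of small support that equals 1 near 0. Plancherel's theorem in $\xi$ gives
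$$\|\mathcal E\phi\|_{H^2(\Omega)}\le C\|\phi\|_{H^{1/2}(\mathbb R)} .\tag{4.3}$$
We have $\partial_{\mathbf n}\mathcal E\phi=|\nabla\psi|\phi$ on $\gamma$. For Lipschitz $\phi$, $\mathcal E\phi=\psi\phi+O(\psi^2\operatorname{Lip}\phi)$ near $\gamma$.

Let $\mathcal D_{00}$ consist of the functions in $C^\infty(\overline\Omega)$ that vanish on $\partial\Omega$ and near $\Gamma$. It is dense in $X_{00}$. Smooth functions vanishing near a given finite set are dense in $H^{1/2}(\Gamma)$. Hence the functions
$$p_0+\beta^{-1}\sum_\gamma\mathcal E_\gamma\phi_\gamma,\qquad p_0\in\mathcal D_{00},\quad\phi_\gamma\in C_c^\infty(\operatorname{int}I_\gamma),$$
with finitely many disjoint regular arcs $\gamma$, form a dense subset $\mathcal D$ of $X_0$.

### 4.2 The threshold $h^4$

**Lemma 4.5.** *Let $\gamma$ be a regular arc. There are disjoint arcs $\gamma_j\subset\Gamma$ of length $\asymp h$, lying in discs $B_j$ that cover $\gamma$, with the following property. Each $v_h\in H_h$ agrees on $\gamma_j$ with an affine function of gradient $G_j$, and (3.3) holds for one fixed side of $\Gamma$. Moreover,*
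$$\|\Lambda\hat v_h\|_{L^2(\gamma)}\le C\big(h^{-2}\|v_h\|_\Gamma+h^{1/2}\|A_hv_h\|\big).\tag{4.4}$$

*Proof.* Suppose $F''<0$, so that $\Gamma$ lies above its chords. Modulo 1 we have $\theta_{i+1}-\theta_i=F'(\xi_i)+O(h)$. So one of any two consecutive indices satisfies $\theta_i\le1-c$.

For such an index, consider the triangle with vertices $U_i$, $U_i-he_2$, $U_i-he_3$. Only $U_i$ lies in $\Omega^+$. The corner cut off by the chord has sides of length $\asymp h$ and contains the corresponding arc of $\Gamma$. The function $v_h$ is affine on this corner. We take these arcs as the $\gamma_j$, and Lemma 3.2(b) applies. If $F''>0$, use $L_i$, $L_i+he_2$, $L_i+he_3$ instead.

On $\gamma_j$ we have
$$\partial_s^2v_h=-\kappa\,G_j\cdot\mathbf n,\qquad|\partial_s^3v_h|\le C|G_j| .\tag{4.5}$$
Taylor's formula and equivalence of norms on quadratic polynomials give, at any point of $\gamma_j$,
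$$h|G_j\cdot\mathbf n|^2\le Ch^{-4}\|v_h\|_{L^2(\gamma_j)}^2+Ch^3|G_j|^2 .$$
Sum over $j$. Since $\sum_jh^2|G_j|^2\le C\|\nabla v_h\|^2\le C\|A_hv_h\|^2$, (3.3) yields (4.4). ∎

*Proof of Theorem 4.1(i)–(iii).* For (i), apply Lemma 4.4 with $Y=X_0$ and $Q=0$. Condition (a) follows from Lemma 3.2(a). For $v\in\mathcal D$, Lemma 3.1(c) gives $A_hI_hv\to Av$ and $b_h(I_hv)\le Ch^4$ for both schemes. This is condition (b).

Next suppose $v_h\rightharpoonup v$ and $\|v_h\|_\Gamma=o(h^2)$. By (4.4) and Lemma 3.2(a), $\Lambda v$ vanishes on every regular arc, so $v\in X_{00}$. Together with the last assertion of Lemma 4.4, this proves (iii).

If $\tau=0$, the same observation gives condition (a) for $Y=X_{00}$ and $Q=0$. Condition (b) holds with $v_h=I_hv$ for $v\in\mathcal D_{00}$. This proves (ii). ∎

### 4.3 The threshold $h^6/|\log h|$

For the rest of Section 4, let $\beta=1$. Fix a regular arc, and let $E_k$ be the cut edge through $D_k$. The edge $L_iU_i$ has an index $k(i)$. The *column* $i$ consists of the edges with $k(i)\le k<k(i+1)$, and we write $i=i(k)$ for these. There are two types of column.

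- **Type I:** $j_{i+1}=j_i$. The edges are $L_iU_i$ and $L_iU_{i+1}$. Here $\theta_i\ge c$ and $1-\theta_{i+1}\ge c$.
- **Type II:** $j_{i+1}=j_i-1$. The edges are, in order, $L_iU_i$, $L_i(L_i+he_3)$, $L_iU_{i+1}$ and $U_{i+1}(U_{i+1}-he_3)$. The nodes $L_i+he_3$ and $U_{i+1}-he_3$ lie on no other cut edge.

Among any $q$ consecutive columns, at most $q\max|F'|+1$ are of type II. The cut edges form a tree. We number them so that every $k(i)$ is even.

On this tree there is a function $\psi_h$ that is affine on each edge, vanishes at every $D_k$, and equals $\psi$ at the first node. The derivative of $\psi$ along each edge is bounded away from zero. So $\nu=\psi_h/\psi$ changes by a factor $1+O(h)$ between adjacent nodes, and $\nu\asymp1$. Since $\psi$ is affine on $L_iU_i$, we have $\nu(L_i)=\nu(U_i)=:\nu_i$. Put
$$d_i^-=-\psi_h(L_i)=\nu_ih\theta_i,\qquad d_i^+=\psi_h(U_i)=\nu_ih(1-\theta_i).$$

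Any $v_h\in H_h$ can be written on $E_k$ as $r_k+\sigma_k\psi_h$, where $r_k=v_h(D_k)$. Let $V_k$ be the common node of $E_k$ and $E_{k+1}$. Continuity at $V_k$ is equivalent to
$$\sigma_{k+1}-\sigma_k=\frac{r_k-r_{k+1}}{\psi_h(V_k)} .\tag{4.6}$$
By transversality, $|\psi_h(V_k)|\asymp\operatorname{dist}(V_k,\Gamma)\asymp\ell_k$. Write $\sigma^i=\sigma_{k(i)}$. Then $\partial_\eta v_h=\nu_i\sigma^i$ on $L_iU_i$.

**Lemma 4.6.** *Let $r_k,\sigma_k$ satisfy (4.6) and vanish in a fixed neighbourhood of the ends of $\gamma$. Suppose $|r_k|\le Mh^2$ and $|\sigma^{i+1}-\sigma^i|\le Mh$, with $M$ independent of $h$. Let $\phi_h$ be the piecewise linear function with $\phi_h(\xi_i)=\nu_i\sigma^i$, and let $\phi\in C_c^\infty(\operatorname{int}I)$.*

*Then there is $v_h\in H_h$ with values $r_k$ at the cut points of $\gamma$ and value $0$ at all other cut points, such that*
$$\|A_hv_h-A\mathcal E\phi\|\le C\|\phi_h-\phi\|_{H^{1/2}}+C\Big(\sum_k|\sigma_k-\sigma^{i(k)}|^2\Big)^{1/2}+o(1).$$
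*The constant $C$ does not depend on $M$.*

*Proof.* Give $v_h$ the values $r_k+\sigma_k\psi_h$ at the nodes of the tree, and the values of $\mathcal E\phi_h$ at all other nodes. It has the stated values at the cut points. The function $\phi_h$ has Lipschitz constant at most $CM$. So at an endpoint of $E_k$,
$$|v_h-\mathcal E\phi_h|\le CMh^2+Ch|\sigma_k-\sigma^{i(k)}| .$$
There are $O(1/h)$ such nodes. Bound $A_h(v_h-I_h\mathcal E\phi_h)$ by Lemma 3.1(a). Bound $A_hI_h\mathcal E(\phi_h-\phi)$ by Lemma 3.1(b) and (4.3). Finally, $A_hI_h\mathcal E\phi\to A\mathcal E\phi$ by Lemma 3.1(c). ∎

*Proof of Theorem 4.2.* Write $r_k=(-1)^kc_k$ and $\Delta_k=c_{k+1}-c_k$. The contribution of $\gamma$ to $b_h(v_h)$ is $\frac14\sum_k\ell_k\Delta_k^2$.

Let $k=k(i)$. Summing (4.6) over the column gives
$$\sigma^{i+1}-\sigma^i=\begin{cases}-\dfrac{c_k+c_{k+1}}{d_i^-}-\dfrac{c_{k+1}+c_{k+2}}{d_{i+1}^+}&\text{for type I},\\[3mm]\dfrac{c_{k+2}-c_k}{d_i^-}+\dfrac{c_{k+2}-c_{k+4}}{d_{i+1}^+}&\text{for type II}.\end{cases}$$
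Small denominators occur only in type II, where they divide differences of the $c_k$. Therefore
$$\sigma^{i+1}-\sigma^i=-\rho_ic_{k(i)}+O\Big(\sum_{i(k)=i}\frac{|\Delta_k|}{\ell_k}\Big),\tag{4.7}$$
where $\rho_i=2/d_i^-+2/d_{i+1}^+\asymp1/h$ for type I, and $\rho_i=0$ for type II.

By (4.1), the $q$-th closest node to $\Gamma$ is at distance at least $qh^2/K$. Each node is $V_k$ for at most two indices. Hence, with constants depending on $K$,
$$\sum_k\ell_k^{-1}\le Ch^{-2}|\log h|,\qquad\sum_k\ell_k^{-3}\le Ch^{-6}.\tag{4.8}$$

*Necessity.* After passing to a subsequence, suppose $\alpha\le Ch^6/|\log h|$. Take data for which the states converge correctly. By Lemma 4.4, $p_h\rightharpoonup p^0$ and $b_h(p_h)=o(h^6/|\log h|)$. For $v_h=p_h$, the Cauchy–Schwarz inequality and (4.8) give
$$\sum_k|\Delta_k|=o(h^2),\qquad\sum_k|\Delta_k|/\ell_k=o(1).$$
Let $i_0$ be the first column. Since $\sum_i\rho_i\le Ch^{-2}$, (4.7) yields
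$$\sigma^i=\sigma^{i_0}-c_{k(i_0)}\sum_{i_0\le i'<i}\rho_{i'}+o(1),$$
uniformly in $i$. Thus the step function with values $\nu_i\sigma^i$ lies within $o(1)$ of a space of dimension at most two that does not depend on the data.

By Lemma 3.2, this step function converges in $L^2(I)$ to $(e_2\cdot\mathbf n)\Lambda p^0$. Any three such limits have zero Gram determinant. So the fluxes $\Lambda p^0|_\gamma$ of all data with correct convergence span a space of dimension at most two.

For $f=0$, the maps $y_d\mapsto y_h-y^*$ are linear and have norm at most 2. The targets with correct convergence therefore form a closed subspace. Its codimension is infinite, because $y_d\mapsto\Lambda p^0$ maps onto $H^{1/2}(\Gamma)$. A proper closed subspace cannot contain all polynomials.

*Sufficiency.* Apply Lemma 4.4 with $Y=X_0$ and $Q=0$. Condition (a) follows from Lemma 3.2(a). Since $b_h^{1/2}$ is a seminorm, it suffices to check (b) for $v=\mathcal E\phi$ with $\phi\in C_c^\infty(\operatorname{int}I)$. For each large integer $m$ we construct $v_h$ with
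$$\limsup\|A_hv_h-A\mathcal E\phi\|\le Cm^{-1/2},\qquad b_h(v_h)\le C_m\,h^6/|\log h| .\tag{4.9}$$
The idea is to let $c_k$ vary mainly across short chords, where variation is cheap.

Define
$$\Theta_i=\xi_{i_0}+\frac{4h}{|\log h|}\sum_{i_0\le i'<i,\ \theta_{i'}\ge h^{1/4}}\frac1{\theta_{i'}} .$$
The function $\theta^{-1}\mathbf 1_{\theta\ge h^{1/4}}$ has integral $\frac14|\log h|$ and variation $O(h^{-1/4})$ on $[0,1]$. Partial summation in (4.2) therefore gives
$$\Theta_i=\xi_i+O(h^{1/12}).\tag{4.10}$$

Choose a compact interval inside $\operatorname{int}I$ that contains a neighbourhood of $\operatorname{supp}\phi$. Divide its columns into $m$ consecutive groups of nearly equal size. Let $\mathcal I$ contain the $m+1$ division indices. Add $i$ and $i+1$ to $\mathcal I$ whenever $L_i$ or $U_{i+1}$ is among the $m$ nodes closest to $\Gamma$. Then $\#\mathcal I\le4m$. Set
$$z_i=\min\Big\{1,\ m^3\min_{j\in\mathcal I}|\Theta_i-\Theta_j|\Big\}.$$
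Put $c^i=a_lh^2z_i$ in the $l$-th group and $c^i=0$ outside the groups, with $a_l$ still to be chosen. This is consistent because $z_i=0$ at the division indices. Finally, let $c_k=c^{i+1}$ for $k(i)<k\le k(i+1)$, and solve (4.6) starting from $\sigma=0$.

In column $i$, only $\Delta_{k(i)}$ can be nonzero. It vanishes if $\theta_i<h^{1/4}$. Otherwise
$$|\Delta_{k(i)}|\le\frac{4|a_l|m^3h^3}{\theta_i|\log h|},\qquad\ell_{k(i)}\asymp h\theta_i .\tag{4.11}$$
By (4.7),
$$\sigma^{i+1}-\sigma^i=-a_l\big(h^2\rho_iz_i+O(m^3h^{3/2})\big),$$
where the bracket does not depend on $a_l$.

By (4.10), $z_i=1$ for all but $(Cm^{-2}+o(1))/h$ indices. Each group contains at least $c/(mh)$ columns of type I. So, for large $m$ and small $h$, the sum of the brackets over a group is at least $c/m$.

We can therefore choose the $a_l$ so that $\nu_i\sigma^i=\phi(\xi_i)$ at every division index. The required increments of $\sigma$ are $O(1/m)$, so $|a_l|\le C$ independently of $m$. In particular, $\sigma$ vanishes outside the groups.

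For small $h$ it follows that $\operatorname{Lip}\phi_h\le C$ and $\|\phi_h-\phi\|_{L^\infty}\le C/m$. Interpolation gives $\|\phi_h-\phi\|_{H^{1/2}}\le Cm^{-1/2}$.

Within column $i$, (4.6) gives $|\sigma_k-\sigma^i|\le Ch^2(1/d_i^-+1/d_{i+1}^+)$. The left side is zero if $L_i$ or $U_{i+1}$ is among the $m$ closest nodes. By (4.1),
$$\sum_k|\sigma_k-\sigma^{i(k)}|^2\le C\sum_{q>m}\frac{K^2}{q^2}\le\frac Cm .$$
Lemma 4.6 now gives the first part of (4.9). By (4.11) and (4.10),
$$b_h(v_h)\le\frac{Cm^6h^7}{|\log h|^2}\sum_{\theta_i\ge h^{1/4}}\frac1{\theta_i}\le\frac{Cm^6h^6}{|\log h|},$$
which is the second part. ∎

### 4.4 The critical limit

Let $W_h$ be the space of continuous functions on $\Gamma$ that are affine in arclength between cut points. For $\phi\in L^2(\Gamma)$, let $\mathcal B_h\phi$ vanish at the cut points and satisfy $-\partial_s^2\mathcal B_h\phi=\kappa\phi$ between them. Then $\|\mathcal B_h\phi\|_\Gamma\le Ch^2\|\phi\|_\Gamma$.

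Let $J_h$ be interpolation into $W_h$. Every $v_h\in H_h$ is affine on each triangle, so the identity in (4.5) and Lemma 3.2(b) give
$$v_h|_\Gamma=J_hv_h+\mathcal B_h(\partial_{\mathbf n}v_h),\qquad\|\partial_{\mathbf n}v_h-\Lambda\hat v_h\|_\Gamma\le Ch^{1/2}\|A_hv_h\| .\tag{4.12}$$
We also use Ciesielski's theorem [17]: on any partition of an interval, the $L^2$ projection onto continuous linear splines has norm at most 3 in $L^\infty$.

**Lemma 4.7.** *The limit $\omega(\mathbf n)$ exists, and $c\le\omega\le C$. For every regular arc $\gamma$ and every $\phi\in L^2(\Gamma)$,*
$$h^{-4}\min_{w\in W_h}\|\mathcal B_h\phi-w\|_{L^2(\gamma)}^2\to\int_\gamma\omega(\mathbf n)\kappa^2\phi^2\,ds .$$

*Proof.* In the definition of $e(J)$, subtract from $s^2/2$ its spline interpolant. The remainder is bounded, and so is its best spline approximation, by Ciesielski's theorem. Minimizers on adjacent segments can be joined by setting them to zero at the knots next to the junction. Hence
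$$0\le e(J_1\cup J_2)-e(J_1)-e(J_2)\le C .$$
The limit therefore exists, and the mean of $e(J+t)$ equals $\omega(\mathbf n)|J|+O(1)$. Every unit segment contains a piece of length at least $c$ without knots, so $\omega\ge c$. The upper bound is clear.

By density we may take $\phi$ continuous. Split $\gamma$ into blocks of $L$ columns. By the same gluing, the minimum on $\gamma$ equals the sum of the block minima up to $O(h^4/L+Lh^5)$.

Let $J(\xi,\theta)$ be the segment that starts at $(0,\theta)$, has slope $F'(\xi)$ and spans $L$ columns of the unit mesh. Fix $L$ and $\epsilon$, and rescale by $1/h$. The minimum on the block starting at $i$ is
$$h^5\Big((\kappa\phi)^2(\xi_i)\,e\big(J(\xi_i,\theta_i)\big)+o(1)\Big),$$
uniformly over blocks that stay at distance $\epsilon h$ from the nodes. By (4.2), only $(CL\epsilon+o(1))/h$ indices $i$ are excluded, and each has block minimum $O(Lh^5)$.

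Average over the $L$ possible offsets of the blocks. The function $e(J(\xi,\theta))$ is bounded and is continuous off a closed null set. So (4.2) turns the sum over $i$ into an integral over $(\xi,\theta)$.

The mean over $\theta$ is $\omega(\mathbf n)|J|+O(1)$, since moving a uniformly translated segment along itself to the next line $\xi\in\mathbb Z$ changes $e$ by $O(1)$. Also $|J|/L=ds/d\xi$. Let $h\to0$, then $\epsilon\to0$, then $L\to\infty$. ∎

The next lemma shows that a spline of size $h^2$ can be added to the trace at almost no cost.

**Lemma 4.8.** *Let $|t_k|\le C_0h^2$ at the cut points of a regular arc $\gamma$, and let $\epsilon>0$ be small. There are $z_h\in H_h$, vanishing at all other cut points, such that*
$$\limsup\Big(\|A_hz_h\|^2+h^{-3}\sum_k|z_h(D_k)-t_k|^2\Big)\le C\epsilon ,$$
*where $C$ depends only on $C_0$ and $\gamma$.*

*Proof.* Start with $r_k=t_k$. Set $r_k=0$ if $E_k$ has an endpoint within $\epsilon h$ of $\Gamma$, or lies within $\epsilon$ of an end of $\gamma$. By (4.2), this changes $O(\epsilon/h)$ values. Every increment in (4.6) is now $O(h/\epsilon)$.

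Divide the columns at distance at least $\epsilon/2$ from the ends into $m=\lceil\epsilon^{-7}\rceil$ groups of nearly equal size. In the $l$-th group, add $a_lh^2$ to $r_{k(i)}$ at every interior index with $\epsilon^3\le\theta_i\le2\epsilon^3$.

Each addition changes the total increment of $\sigma$ by $-a_lh^2(1/d_i^-+1/d_i^+)$. By (4.2), the group contains $\asymp\epsilon^3/(mh)$ such indices. Their combined effect is $-a_l$ times a number comparable to $1/m$. The original total increment is $O(1/(m\epsilon))$, so some $|a_l|\le C/\epsilon$ cancels it.

Starting from $\sigma=0$, we obtain a solution that vanishes at all division indices, with
$$|\sigma_k|\le\frac C{m\epsilon},\qquad|\sigma_{k+1}-\sigma_k|\le\frac{Ch}{\epsilon^4}.$$
Thus $\|\phi_h\|_{H^{1/2}}^2\le C/(m\epsilon^5)\le C\epsilon^2$ and $\sum_k|\sigma_k-\sigma^{i(k)}|^2\to0$. Apply Lemma 4.6 with $\phi=0$. The additions contribute at most $C\epsilon^{-2}\epsilon^3$ to $h^{-3}\sum_k|r_k-t_k|^2$. ∎

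*Proof of Theorem 4.1(iv).* Apply Lemma 4.4 with $Y=X_0$ and
$$Q(v)=\tau^{-1}\int_\Gamma\omega(\mathbf n)\kappa^2(\Lambda v)^2\,ds .$$

For (a), let $v_h\rightharpoonup v$ with $b_h(v_h)/\alpha$ bounded. Then $v\in X_0$. By (4.12) and Lemma 3.2(a),
$$v_h|_\Gamma=J_hv_h+\mathcal B_h\Lambda v+o(h^2)\quad\text{in }L^2(\Gamma).$$
Apply Lemma 4.7 on finite unions of disjoint regular arcs that exhaust $\Gamma$. This gives (a).

For (b), let $v\in\mathcal D$. On each of its arcs $\gamma$, let $w_h$ be the best approximation of $-\mathcal B_h\Lambda v$ from $W_h$. By Ciesielski's theorem and Lemma 3.1(c), the numbers $t_k=w_h(D_k)-I_hv(D_k)$ are $O(h^2)$. Let $v_h$ be $I_hv$ plus the corresponding functions $z_h$ from Lemma 4.8. Then $\limsup\|A_hv_h-Av\|\le C\sqrt\epsilon$. On each arc,
$$v_h=(w_h+\mathcal B_h\Lambda v)+(J_hv_h-w_h)+\mathcal B_h(\partial_{\mathbf n}v_h-\Lambda v).$$
Off the arcs, only the last term is present. By Lemma 4.8 and (4.12), the last two terms have norm at most $h^2(C\sqrt\epsilon+o(1))$. Lemma 4.7 now gives $\limsup b_h(v_h)/\alpha\le Q(v)+C\sqrt\epsilon$.

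Hence $y_h\to y_d+Ap^Q$. By Lemma 2.1 this is $y^\mu$ with $\mu=\omega(\mathbf n)\kappa^2/\tau$. ∎

## 5 An example

Let $\beta^\pm>0$ be arbitrary, and let $\Gamma$ be the circle $|\mathbf x|=R<1$. In the manner of Case 1 of [1], set
$$w=(|\mathbf x|^2-R^2)(1-x_1^2)(1-x_2^2),\qquad f=0,\qquad y_d=\Delta w .$$
Then $p=w/\beta$ lies in $X_0$, $g=Ap$, and $\Lambda p>0$. For every $\alpha$ the exact solution is
$$u^*=0,\qquad y^*=0,\qquad p^*=p .$$
It remains the solution under bounds $u_a\le u\le u_b$ with $u_a<0<u_b$. In that case, let $\tilde u_h$ be the pointwise projection of $-p_h|_\Gamma/\alpha$ onto $[u_a,u_b]$. This is the postprocessed control for $(P_h)$, and it equals $u_h$ for $(\tilde P_h)$.

**Theorem 5.1.** *There are $c,C,h_0>0$ such that the following hold for all $\alpha>0$ and all $h\le h_0$ satisfying Assumption 1.*

*(a) For $(\tilde P_h)$ without bounds,*
$$\|u^*-u_h\|_\Gamma\ge\frac{ch^2}{\alpha+h^4},\qquad\|y^*-y_h\|\ge\frac{ch^4}{\alpha+h^4}.$$
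*If $h^4\le\alpha\le h^3$, then also $\|u^*-u_h\|_\Gamma\le Ch^2/\alpha$.*

*(b) For either scheme with bounds $u_a<0<u_b$,*
$$\|u^*-\tilde u_h\|_\Gamma\ge c\min\{1,h^2/\alpha\}.$$

*Proof.* In all cases $A_hp_h=y_h+\Pi_hg$. By Lemma 3.1(c) and the discrete state equation,
$$|(g,y_h)|\le|a(y_h,I_hp)|+Ch^{1/2}\|y_h\|\le Ch^2\|u_h\|_{L^2}+Ch^{1/2}\|y_h\|,\tag{5.1}$$
where the norm of $u_h$ is taken on $\Gamma$ or on $\Gamma_h$. Fix a regular arc $\gamma$.

(a) Put $\tau=\alpha/h^4$ and $Z=h^2\|u_h\|_\Gamma$. We have $p_h|_\Gamma=-\alpha u_h$, $\|A_hp_h\|\le\|g\|$ and $\hat p_h-p=A^{-1}(y_h+\Pi_hg-g)$. So (4.4) gives, for small $h$,
$$c\le\|y_h\|+\tau Z .\tag{5.2}$$
The optimality system gives
$$\mathcal H:=\|y_h\|^2+\tau Z^2=-(g,y_h).$$
By (5.1), $\|y_h\|^2\le CZ+Ch$. Inserting this into (5.2) yields $Z\ge c/(1+\tau)$, which is the first bound.

Also, by (5.2), $c^2\le(1+\tau)\mathcal H\le C(1+\tau)\|y_h\|$, which is the second bound. Finally, (5.1) gives $\mathcal H\le C(\tau^{-1}+h)$. For $\tau\le1/h$ this implies $Z\le C/\tau$.

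(b) Comparison with the control $0$ gives $\|y_h\|^2\le2|(g,y_h)|$. Since $u_h$ is bounded, (5.1) yields $\|y_h\|\le Ch^{1/2}$. Thus $\hat p_h\to p$ in $X$, uniformly in $\alpha$.

By (3.3), at least half of the arcs $\gamma_j$ of Lemma 4.5 satisfy $G_j\cdot\mathbf n\ge c$, where $G_j$ is the gradient of $p_h$. On each of them $\partial_s^2p_h\le-c$, by (4.5). Therefore $|p_h|\ge ch^2$ on at least half of the arc. It follows that
$$|\tilde u_h|\ge\min\{|u_a|,u_b,ch^2/\alpha\}$$
on a subset of $\Gamma$ of length at least $c$. ∎

The example meets all the smoothness hypotheses of [1, Theorems 4.3 and 4.7]. By (b), the control error in those theorems cannot be $o(h^2)$ for fixed $\alpha$, and it does not tend to zero when $\alpha=O(h^2)$. By (a), the unconstrained discrete control grows like $h^{-2}$ at the critical scale $\alpha=h^4$, although the exact control is zero.

## 6 Conclusion

On an unfitted uniform mesh, a discrete flux control can imitate a jump of the state. Without control constraints, the variational discretization excludes this for all data exactly when $\alpha/h^4\to\infty$, for any coefficients. For equal coefficients, its critical limit is a control problem with a curvature-weighted cost on the jump. For equal coefficients and generic positions, piecewise constant controls have the threshold $h^6/|\log h|$.

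We have not determined the critical limit for unequal coefficients. For piecewise constant controls with unequal coefficients or non-generic positions, we have proved only that $\alpha/h^4\to\infty$ is sufficient.
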